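\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\G}{{\cal G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{Open random band matrices: a bound on the number of channels\\
compatible with GOE fluctuations of the $S$-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Savin found that the average $S$-matrix of an open random band matrix reduces to that of the GOE. We ask how far this reduction extends to fluctuations. The Hamiltonian is a Gaussian matrix on a ring of $N$ sites, with a flat band of large half-width $b$, coupled with fixed strength to $M=mN$ equivalent channels. For $m\ge b^{-1/2}$ we prove that every choice of coupling amplitudes admits a superposition of channels and an energy at which the elastic amplitude has variance at least ${\rm const}\cdot m^{3/2}/b$. For $b\ge N^{4/9}$, the Hauser--Feshbach formula can therefore hold in all channel bases and at all energies only if $M=O(N^{3/5}b^{2/5})$. This scale is sharp for $b\ge N^{7/8}$: if $Nb^{-1/16}\le M=o(N^{3/5}b^{2/5})$, there are amplitudes for which all correlation functions of $S$-matrix elements are asymptotically those of the GOE, in every channel basis.
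\end{abstract}

{\bf 1.} The statistical theory of resonance reactions starts from $N$ internal states coupled to $M$ open channels by a real $N\times M$ matrix $V$ of amplitudes \cite{MW,VWZ,FS}. The scattering matrix is
\begin{equation}\label{S}
 S(z)=1-2iV^T\G(z)V,\qquad \G(z)=(z-H+iVV^T)^{-1}.
\end{equation}
Suppose that $H$ belongs to the Gaussian Orthogonal Ensemble (GOE) and that many equivalent channels are open. The elements of $S$ then perform Gaussian (Ericson) fluctuations, whose size is given by the Hauser--Feshbach formula \cite{HF,E,AWM,W}; see \cite{KG} for recent work. For real unit vectors $u,v$ in the channel space, and $S_{uv}=u^TSv$, the formula reads
\begin{equation}\label{HF}
 \var S_{uv}(E)\simeq\bigl(1+(u\cdot v)^2\bigr)\,T(E)/M ,
\end{equation}
where $T\le1$ is the transmission coefficient. No direction in the channel space is distinguished.

Savin \cite{Savin} replaced the GOE by a random band matrix of width $b$ in order to describe preequilibrium scattering. By a replica calculation at fixed $m=M/N$ he found that the average $S$-matrix and the distribution of its poles are, after rescaling, those of the GOE \cite{LSSS}. He expected the band to show up in higher correlation functions.

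That a band can change the fluctuations for particular couplings is familiar from the theories of multistep reactions and disordered wires \cite{AWM,NVWY,IWZ}. The usual criterion compares the decay time $1/m$ with the diffusion time $(N/b)^2$, and puts the end of the equilibrium regime at $M\sim b^2/N$. The elastic enhancement has also been studied as a probe of the internal dynamics after averaging over random amplitudes \cite{KS}. Rigorous work on band matrices has treated finitely many channels in the sigma-model approximation \cite{SS}, and quantum diffusion in the closed system \cite{EKYY,YY,ER}. As far as we know, none of this work decides whether well-chosen fixed amplitudes can hide the band altogether.

Here we show that this question has its own scale,
\begin{equation}\label{theta}
 M_*=N^{3/5}b^{2/5},\qquad \theta\equiv(M/M_*)^{5/2}=m^{5/2}N/b ,
\end{equation}
which exceeds $b^2/N$ by the factor $(N/b)^{8/5}$. The mechanism is simple. Whatever $V$ is, some superposition of channels puts a weight of at least $m$ on a single internal state. Before it decays, a wave started there spreads over at most $b/\sqrt m$ states. It therefore returns to the entrance channel with a probability of order $m^{3/2}/b=\theta/M$ at least. We turn this picture into a lower bound for all $V$. We then show, in a narrower range of parameters, that the bound is attained.

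\medskip
{\bf 2.} The internal states form a ring of $N\ge2b+1$ sites, and $|n|$ is the distance from site $0$. The matrix $H$ is real symmetric, with independent centred Gaussian entries up to symmetry, and the amplitudes are fixed:
\begin{equation}\label{model}
 \av{H_{nk}^2}=J_{nk}(1+\delta_{nk}),\qquad
 J_{nk}=\frac{{\bf 1}(|n-k|\le b)}{2b+1},\qquad V^TV=\gamma 1_M .
\end{equation}
This is the model of \cite{Savin} with a flat band, in units $\lambda=J_0=1$. The coupling strength $\gamma>0$ is fixed. We put $U=V/\sqrt\gamma$, so that $P=UU^T$ is a projector of rank $M$. Brackets denote the average over $H$ alone, $X^\circ=X-\av X$, and $\var X=\av{|X^\circ|^2}$. Define
\[
 F(V)=M\sup_{E\in\mathbb R}\ \sup_{|u|=1}\ \var S_{uu}(E).
\]
Formula (\ref{HF}) predicts $F\le2$. Every real unit vector $u$ becomes one of the channels after a rotation $V\to VO$, which preserves (\ref{model}).

\medskip\noindent
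{\bf Theorem 1.} {\em There are $b_0$ and $c=c(\gamma)>0$ such that, for all $b\ge b_0$, $N\ge2b+1$, $1\le M\le N$ and all $V$ satisfying (\ref{model}),
\begin{equation}\label{lower}
 F(V)\ \ge\ c\,\theta\,\Bigl(\frac{m}{m+b^{-1/2}}\Bigr)^{1/2}.
\end{equation}}

Thus $F$ can stay bounded only if $M=O(M_*+N^{2/3}b^{1/4})$. This is $O(M_*)$ for $b\ge N^{4/9}$, a range that contains the whole delocalized regime $b\ge\sqrt N$. At fixed $m$, the limit taken in \cite{Savin}, $F$ is at least of order $N/b$ for every coupling.

For the converse, let $g=g(z)$ be the solution with negative imaginary part of the cubic equation of \cite{Savin,LSSS}. We write it as
\begin{equation}\label{cubic}
 g=(1-m)r_0+mr_1,\qquad r_0=\frac1{z-g},\qquad r_1=\frac1{z-g+i\gamma}.
\end{equation}
The average $S$-matrix found there is $S_0=1-2i\gamma r_1$, and $T=1-|S_0|^2$.

\medskip\noindent
{\bf Theorem 2.} {\em Fix $\epsilon>0$ and let $N\to\infty$ with $b\ge N^\epsilon$ and $b^{-1/16}\le m\le1/2$. There is a set of amplitudes $V$ satisfying (\ref{model}), of Haar measure tending to one, on which the following statements hold uniformly in all real energies and all real unit vectors.

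(i) $M\var S_{uv}(E)=\bigl(1+(u\cdot v)^2\bigr)T(E)+O(m+\theta)$.

(ii) If $\theta\to0$, every joint moment of fixed order of the variables $\sqrt M\,[S_{u_jv_j}(E_j)-S_0(E_j)\,u_j\cdot v_j]$ and their conjugates differs by $o(1)$ from the same moment for the GOE.}

\medskip
In the range of Theorem 2, the smallest possible $F(V)$ is therefore of order $\theta$ whenever $\theta\ge1$. For $b\ge N^{7/8}$ this range extends below $M_*$ by a diverging factor, so $M_*$ is the exact order of the largest number of channels compatible with GOE fluctuations.

Below, $|x|$ is the Euclidean norm of a vector. For matrices, $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_{\rm tr}$ are the operator, Hilbert--Schmidt and trace norms, and $s_1\ge s_2\ge\dots$ are the singular values, padded with zeros. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

We use two standard Gaussian tools \cite{PS}. The first is integration by parts,
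\begin{equation}\label{ibp}
 \av{H_{nk}\varphi}=J_{nk}\av{\partial_{nk}\varphi},
\end{equation}
where $\partial_{nk}$ is the derivative in the direction $e_ne_k^T+e_ke_n^T$. The second is Pisier's inequality \cite{P}: for a function of standard Gaussian variables and $p\ge2$, one has $\|\varphi^\circ\|_p\le C\sqrt p\,\|\,|\nabla\varphi|\,\|_p$. In our ensemble it gives
\begin{equation}\label{poin}
 \|\varphi^\circ\|_p\le C_p\,b^{-1/2}\bigl\|\,\|\Phi\|_\HS\bigr\|_p
 \qquad\mbox{if}\quad d\varphi=\tr(\Phi\,dH).
\end{equation}

\medskip
{\bf 3.} We begin with the closed system. Let $G=(i\eta-H)^{-1}$ and $A=-{\rm Im}\,G=\eta G\bar G$, so that $|Ge_n|^2=A_{nn}/\eta$. By translation invariance and the symmetry $H\to-H$, we have $\av{G_{nn}}=-ia$ with $a=a(\eta)>0$. Let $I=\{n:0<|n|\le b\}$, and let $G_I$ be the corresponding diagonal block.

\medskip\noindent
{\bf Lemma.} {\em Let $\eta\ge\Lambda b^{-1/2}$, where $\Lambda$ and $b$ exceed an absolute constant. Then, with absolute constants:

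(a) $\|G_{nn}+ia\|_4\le Ca/\Lambda$ and $a(a+\eta)=1+O(\Lambda^{-2})$.

(b) If $(b/N)^2\le\eta\le1$, then $\eta^2\sum_n|n|^2\av{|G_{0n}|^2}\le Cb^2$.

(c) There is an integer $\nu\le Cb\sqrt\eta$ such that $\sum_{6\le j\le\nu}s_j(G_I)\ge c\,ab$ with probability at least $3/4$.}

\medskip
Part (b) is a weak form of quantum diffusion \cite{EKYY,YY,ER}. We prove it directly, with no upper limit on $N$. Part (c) recasts it in a form that survives the opening of the system.

\medskip\noindent
{\em Proof.} (a) By (\ref{poin}),
\[
 \|G_{nn}^\circ\|_4\le C\Lambda^{-1}\|A_{nn}\|_4\le C\Lambda^{-1}(a+\|G_{nn}^\circ\|_4),
\]
which gives the first claim. Applying (\ref{ibp}) to $i\eta G_{nn}-1=(HG)_{nn}$ gives
\[
 a\eta+a^2-1=\sum_kJ_{nk}\av{G_{kk}^\circ G_{nn}^\circ+G_{nk}^2}
 =O\Bigl(\frac{a^2}{\Lambda^2}+\frac a{b\eta}\Bigr).
\]
Since $1/(b\eta)\le\eta/\Lambda^2$, the second claim follows.

(b) Let $f_n$ be $\frac N{2\pi}\cos\frac{2\pi n}N$ or $\frac N{2\pi}\sin\frac{2\pi n}N$, and regard $f$ also as a diagonal matrix. By translation invariance it suffices to prove, for both choices, that
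\[
 \Delta\equiv\eta^2\av{\|[f,G]\|_\HS^2}\le CNb^2 .
\]
Put $Z=Gf\bar G$. The identities $HG=i\eta G-1$ and $\bar GH=-i\eta\bar G-1$ give $\Delta=i\eta\av{\tr([f,H]Z)}$. By (\ref{ibp}),
\begin{equation}\label{kubo}
 \Delta=2\eta\sum_n\av{Z_{nn}\zeta_n}
 +2i\eta\sum_{nk}(f_n-f_k)J_{nk}\av{Z_{kn}\,{\rm Re}\,G_{kn}},
\end{equation}
where $\zeta_n=\sum_k(f_n-f_k)J_{nk}A_{kk}$.

The mean of $\zeta_n$ is $O(b^2/N)$. Moreover, $\zeta_n=-{\rm Im}\tr(DG)$ with a diagonal matrix $D$ that has $\|D\|\le1$ and is supported on $2b+1$ sites. Since $\|GDG\|_\HS\le\eta^{-1}\|DG\|_\HS$, inequality (\ref{poin}) and part (a) give $\|\zeta_n^\circ\|_4\le C\eta^{-3/2}$. Our assumptions on $\eta$ then imply $\|\zeta_n\|_4\le Cb\sqrt\eta$.

In the first sum of (\ref{kubo}) write $Z_{nn}=f_nA_{nn}/\eta+\sum_l(f_l-f_n)|G_{nl}|^2$. After symmetrization, the first part contributes
\[
 \sum_{nk}(f_n-f_k)^2J_{nk}\av{A_{nn}A_{kk}}\le CNb^2 .
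\]
By the Cauchy--Schwarz inequality, the second part contributes at most
\[
 2\Delta^{1/2}\Bigl(\eta^{-1}\sum_n\av{A_{nn}\zeta_n^2}\Bigr)^{1/2}\le Cb\sqrt{N\Delta}.
\]

In the second sum of (\ref{kubo}) write $Z=fA/\eta+[G,f]\bar G$. After symmetrization, the first part is bounded by $b^2\sum_{nk}J_{nk}\av{|G_{nk}|^2}\le CNb^2$. The second part is bounded by
\[
 C\av{\|G\|_\HS\|[G,f]\|_\HS}\le C\eta^{-3/2}\sqrt{N\Delta}\le Cb\sqrt{N\Delta}.
\]
Hence $\Delta\le CNb^2+Cb\sqrt{N\Delta}$, and (b) follows.

(c) The five largest singular values sum to at most $5/\eta$, which is less than $ab/30$ by (a). It is therefore enough to show that $\sum_{j\le\nu}s_j(G_I)\ge ab/15$. For $\eta>1$, take $\nu=2b$ and use $\|G_I\|_{\rm tr}\ge\sum_{n\in I}A_{nn}$ together with (a).

Let $\eta\le1$, so that $0.61\le a\le1.01$. Put $Y=\eta G$, which has $\|Y\|\le1$. The inequality $(1+t^2)^{-2}\ge\frac13[(1+t^2)^{-1}-(4+t^2)^{-1}]$, applied to $t=H/\eta$, gives
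\[
 |Y^2e_n|^2\ge\tfrac13\eta\,\bigl[A_{nn}(\eta)-\tfrac12A_{nn}(2\eta)\bigr].
\]
Let $L=\{n:|n|\le C_1b/\sqrt\eta\}$ with $C_1$ large, and write $1_L$, $1_I$ for coordinate projectors. With probability at least $3/4$,
\[
 \|Y1_L\|_\HS^2\le2\eta|L|,\quad \|Y1_I\|_\HS^2\le4\eta b,\quad
 \|Y^21_I\|_\HS^2\ge\frac{\eta b}6,\quad \|1_{L^c}Y1_I\|_\HS^2\le\frac{\eta b}{100}.
\]
The first three bounds follow from (a) and Chebyshev's inequality. The last follows from (b) and Markov's inequality, except when $\eta<(b/N)^2$, in which case $L^c$ is empty.

On this event, $Y1_L$ has at most $\nu=\lceil200\eta|L|\rceil$ singular values above $1/10$. Consequently
\[
 Y^21_I=(Y1_L)(Y1_I)+Y1_{L^c}Y1_I
\]
lies within Hilbert--Schmidt distance $0.3\sqrt{\eta b}$ of an operator on $\mathbb C^I$ of rank at most $\nu$. Let $Q$ project onto the orthogonal complement, in $\mathbb C^I$, of the kernel of that operator. Then
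\[
 \eta\tr(QA)=\|YQ\|_\HS^2\ge\|Y^2Q\|_\HS^2\ge(\tfrac16-0.09)\,\eta b\ge\eta b/14 .
\]
Finally, $\sum_{j\le\nu}s_j(G_I)\ge|\tr(QG)|\ge\tr(QA)$. \hfill$\square$

\medskip
{\bf 4.} We now prove Theorem 1. Let $\mu=\max_nP_{nn}$, so that $\mu\ge m$, and label the sites so that $P_{00}=\mu$. Choose
\[
 u=U^Te_0/\sqrt\mu,\qquad x=Uu,\qquad \eta=\Lambda\max(\mu,b^{-1/2}),
\]
where $\Lambda=\Lambda(\gamma)$ will be large. The function $S_{uu}(z)$ is analytic and bounded in the upper half-plane, so $S_{uu}(i\eta)$ is a Poisson average of its real-axis values. Therefore $\var S_{uu}(i\eta)\le\sup_E\var S_{uu}(E)$. Since $\mu^2/\sqrt\eta$ increases with $\mu$, it suffices to prove
\begin{equation}\label{goal}
 \var S_{uu}(i\eta)\ge c(\gamma)\,\frac{\mu^2}{b\sqrt\eta}.
\end{equation}

{\em Separating the channel $u$.} The unit vector $x$ has $x_0=\sqrt\mu$. The projector $P'=P-xx^T$ satisfies $P'e_0=0$, so site $0$ is coupled to the channel $u$ only. With $G'=(i\eta-H+i\gamma P')^{-1}$,
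\begin{equation}\label{cayley}
 S_{uu}(i\eta)=\frac{1-i\kappa}{1+i\kappa},\qquad \kappa=\gamma\,x^TG'x .
\end{equation}
Delete row and column $0$ from $i\eta-H+i\gamma P'$, and call the inverse of the remaining matrix $\hat G$. Let $\hat x=(x_n)_{n\ne0}$ and $h=(H_{0n})_{n\ne0}$. The vector $h$ is an isotropic Gaussian vector in $\mathbb R^I$, independent of $\hat G$. Schur's formula gives
\begin{equation}\label{schur}
 \kappa/\gamma=\hat x^T\hat G\hat x+(\sqrt\mu+\ell)^2G'_{00},\qquad
 G'_{00}=\frac1{i\eta-H_{00}-q},
\end{equation}
where $\ell=h^T\hat G\hat x$ and $q=h^T\hat Gh$.

{\em The effect of the other channels.} Write $P'=U'U'^T$, where $U'$ has orthonormal columns. Then
\begin{equation}\label{wood}
 G'-G=-i\gamma\,GU'\,(1+i\gamma U'^TGU')^{-1}\,U'^TG .
\end{equation}
The inverse in the middle has norm at most $1$, because the Hermitian part of $iG$ is $A\ge0$.

The law of $H$ is invariant under conjugation by diagonal sign matrices. Hence $\av{G_{nk}\bar G_{n'k'}}$ vanishes unless each index occurs an even number of times. It follows that
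\[
 \av{|U^TGe_k|^2}=\sum_nP_{nn}\av{|G_{nk}|^2}\le\mu a/\eta\le a/\Lambda .
\]
Splitting $G$ into its diagonal and off-diagonal parts, we obtain in the same way
\[
 \av{|U^TGx|^2}\le2\av{|G_{00}|^2}+4\sum_{n\ne k}P_{nn}x_k^2\av{|G_{nk}|^2}\le C .
\]
With (\ref{wood}) and part (a) of the Lemma, these bounds give
\begin{equation}\label{three}
 \av{\|G'_I-G_I\|_{\rm tr}}\le\frac{2\gamma ab}\Lambda,\qquad
 \av{|G'_{00}+ia|}\le\frac{(C+\gamma)a}\Lambda,\qquad \av{|\kappa|}\le C(\gamma).
\end{equation}

Let $W\subset\mathbb R^I$ consist of the vectors $w$ with $w^T\hat G\hat x=0$. It has codimension at most $2$. Let $\hat G_W$ be $\hat G_I$ multiplied on both sides by the projector onto $W$. Since $\hat G_I-G'_I$ has rank at most $1$, the difference $\hat G_W-G'_I$ has rank at most $5$. Thus $s_j(\hat G_W)\ge s_{j+5}(G'_I)$. Mirsky's inequality gives $\sum_j|s_j(G'_I)-s_j(G_I)|\le\|G'_I-G_I\|_{\rm tr}$. For large $\Lambda$, part (c) of the Lemma and (\ref{three}) therefore show that, with probability at least $1/2$,
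\begin{equation}\label{hs}
 \|\hat G_W\|_\HS\ge\nu^{-1/2}\sum_{j\le\nu}s_j(\hat G_W)\ge c\,ab/\sqrt\nu .
\end{equation}
The event (\ref{hs}) does not depend on row $0$ of $H$.

{\em Resampling.} Form $\tilde H$ from $H$ by drawing the component of $h$ in $W$ afresh, and mark the resulting quantities with a tilde. Then $\tilde H$ has the law of $H$, and $\tilde\ell=\ell$.

Given $\hat G$, we have ${\rm Re}\,\ell\ge0$, and hence $|\sqrt\mu+\ell|^2\ge\mu$, with probability at least $1/2$. Condition also on the component of $h$ orthogonal to $W$. Then $q-\tilde q$ is a Gaussian polynomial of degree two, whose mean square is at least $4\|\hat G_W\|_\HS^2/(2b+1)^2$. Its $L^4$ norm is at most three times its $L^2$ norm \cite{J}. By the Paley--Zygmund inequality, its modulus exceeds half its $L^2$ norm with probability at least $1/144$. Altogether, with probability at least $1/576$,
\[
 |\sqrt\mu+\ell|^2\,|q-\tilde q|\ge c\,a\mu/\sqrt\nu .
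\]

By (\ref{three}) we can fix $\Lambda$ and $C_2$, depending only on $\gamma$, so that each of the events $|G'_{00}|<a/2$ and $|\kappa|>C_2$ has probability at most $10^{-4}$. The same holds for $\tilde H$. Since $\eta\le\Lambda$, we have $a\ge c(\gamma)$. By (\ref{cayley}) and (\ref{schur}),
\[
 |S_{uu}-\tilde S_{uu}|
 =\frac{2\gamma\,|\sqrt\mu+\ell|^2\,|q-\tilde q|\,|G'_{00}\tilde G'_{00}|}{|1+i\kappa|\,|1+i\tilde\kappa|}
 \ge c(\gamma)\frac\mu{\sqrt\nu}
\]
with probability at least $10^{-3}$. As $4\var S_{uu}\ge\av{|S_{uu}-\tilde S_{uu}|^2}$ and $\nu\le Cb\sqrt\eta$, this proves (\ref{goal}) and Theorem 1. \hfill$\square$

\medskip
{\bf 5.} We turn to Theorem 2 and first select the amplitudes. Constants may now depend on $\gamma$ and $\epsilon$. We write $X\prec\alpha$, or $X=O_\prec(\alpha)$, if $\|X\|_p\le C_{p,\delta}N^\delta\alpha$ for all $p\ge1$ and $\delta>0$, uniformly in all indices, energies and unit vectors. For matrices this refers to the operator norm. The relation is preserved by products and by maxima over polynomially many indices.

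A product $xy$ of vectors, or $B\circ B'$ of matrices, is taken entrywise, and $x\cdot y=\sum_nx_ny_n$. Let $\Pi$ be the matrix with all entries $1/N$. Put $D_n=\diag(J_{nk})_k$ and $P_d=\diag(P_{nn})_n$.

The eigenvalues of $J$ satisfy $|\hat J(k)|\le(1+cb^2k^2)^{-1/2}$ for wave numbers $|k|\le\pi$. Fourier expansion then gives, for any matrix $B$ and any $j\ge1$,
\begin{equation}\label{fourier}
 \|J\circ B\|\le C\frac{\ln b}b\|B\|,\qquad
 \lambda_j\equiv\max_{nk}(J^j)_{nk}\le\frac C{b\sqrt j}+\frac CN .
\end{equation}
(For $j=1$ the second bound is immediate.) We claim that a Haar-distributed $U$ has the following properties with probability tending to one.

\smallskip
(V1) $\|\G(z)\|\prec1/m$ for ${\rm Im}\,z\ge N^{-10}$.

(V2) $\tr(D_nP)-m\prec b^{-1}$. All entries of $J(P_d-m)J$ and of $J[P\circ P-m^2-m(1-m)\Pi]J$ are $\prec b^{-2}$.

(V3) For all real unit vectors $x,x'$ in the range of $P$ and all $1\le j\le N$,
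\[
 |(J^j-\Pi)(xx')|^2\le C\Bigl(\frac mN+\frac{m^2}{b\sqrt j}\Bigr).
\]

{\em Proof of (V1).} Let $\bar g$ be the average diagonal element of $(z-H)^{-1}$, where ${\rm Im}\,z\ge b^{-1/8}$. As in part (a) of the Lemma, $(z-\bar g)\bar g=1+o(1)$, so $|{\rm Im}\,\bar g|\le2$. By (\ref{poin}), the diagonal elements fluctuate by $O_\prec(b^{-1/4})$. Hence, outside an event whose probability is smaller than any power of $1/N$, every interval of length $t\ge b^{-1/8}$ contains at most $CNt$ eigenvalues of $H$, and $\|H\|\le N/2$.

Fix such an $H$ and a real $E$. Let $\chi$ be the spectral projector of $H$ onto $[E-c_1m,E+c_1m]$, with $c_1$ so small that its rank is at most $M/4$. The matrix $G_\perp=(E-H)^{-1}(1-\chi)$ satisfies
\[
 \|G_\perp\|\le C/m,\qquad \tr|G_\perp|\le CN\ln N,\qquad \tr G_\perp^2\le CN/m .
\]
We use two standard facts about Haar frames \cite{V}, each valid with probability $1-O(e^{-cM})$. For a fixed $B\ge0$, concentration on the sphere and a net give $\|U^TBU\|\le C(\tr B+M\|B\|)/N$. The singular value bounds for Gaussian matrices give $|U^T\psi|\ge c\sqrt m\,|\psi|$ on a fixed subspace of dimension at most $M/4$. The first fact yields $\|G_\perp U\|\le Cm^{-1/2}$ and $\|U^TG_\perp U\|\le C\ln N$.

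Suppose that $|\psi|=1$ and that $\phi=(E-H+i\gamma P)\psi$ has $|\phi|\le m/\ln^3N$. Taking the imaginary part of $\psi^\dagger\phi$ gives $\gamma|U^T\psi|^2\le|\phi|$. Also,
\[
 (1-\chi)\psi=G_\perp(\phi-i\gamma UU^T\psi).
\]
Thus $|(1-\chi)\psi|=o(1)$, while $|U^T\psi|$ and $|U^T(1-\chi)\psi|$ are both $o(\sqrt m)$. This contradicts the second fact, applied to the range of $\chi$.

A union bound over a grid of mesh $1/N$ in $[-N,N]$ now gives $\|\G(E)\|\le2m^{-1}\ln^3N$ for all real $E$. By Fubini's theorem and Markov's inequality, for all $U$ outside a set of measure $o(1)$ this bound fails with an $H$-probability smaller than any power of $1/N$. Since $\|\G(E+it)\|\le\min(2\|\G(E)\|,1/t)$, (V1) follows.

{\em Proof of (V2).} The functions $\tr(D_nP)$, $\tr(D_nD_kP)$ and $\tr(D_nPD_kP)$ are Lipschitz in $P$ for the Hilbert--Schmidt norm, with constants $O(b^{-1/2})$, $O(b^{-3/2})$ and $O(b^{-3/2})$. By concentration on the orthogonal group \cite{Me}, with probability tending to one they all lie within these constants times $N^{-1/2}\ln N$ of their Haar means. The mean of $P_d$ is $m$. The mean of $P\circ P$ is $m^2+m(1-m)\Pi+O(1/N)(1-\Pi)$, because it is permutation invariant, has row sums $m$, and has diagonal $m^2+O(1/N)$. Since $N\ge b$, (V2) follows.

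{\em Proof of (V3).} We follow the random-subspace method used for Dvoretzky's theorem \cite{FLM}. Let $\xi$ be a Gaussian vector with covariance $1/N$, and put $\Psi(\xi)=|(J^j-\Pi)\xi^2|$. The mean of $\Psi^2$ is at most $2\lambda_j/N\le2m^2\lambda_j$. The gradient of $\Psi$ equals $2(J^jw)\xi$ for some unit vector $w$. Jensen's inequality $(J^jw)^2\le J^jw^2$ therefore gives
\[
 |\nabla\Psi|\le2\max_n(J^j\xi^2)_n^{1/2}.
\]
Each term of this maximum has mean at most $N^{-1/2}$ and is $\sqrt{\lambda_j}$-Lipschitz in $\xi$. Two applications of Pisier's inequality with $p=M\ge\ln N$ give
\[
 \|\Psi(\xi)\|_M\le C\bigl(\sqrt{m/N}+m\sqrt{\lambda_j}\bigr).
\]
The same bound holds for $\Psi(\xi/|\xi|)$, since $|\xi|$ is independent of the direction and $\|\,|\xi|^2\|_M\ge1$. For a fixed unit vector $u$, the vector $Uu$ has the law of $\xi/|\xi|$. So $\Psi(Uu)$ exceeds $100$ times this bound with probability at most $100^{-M}$.

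Take a union bound over $j\le N$ and over a $1/4$-net of at most $9^M$ vectors $u$. The norm of a symmetric bilinear form is at most twice the largest modulus of its quadratic form on such a net. Applying this to $w\cdot(J^j-\Pi)\bigl((Uu)(Uu')\bigr)$ for every unit $w$, and using (\ref{fourier}), proves (V3).

\medskip
{\bf 6.} From now on $V$ is fixed and satisfies (V1)--(V3). Define
\[
 R=(z-g+i\gamma P)^{-1}=r_0(1-P)+r_1P,\qquad \rho=(1-m)|r_0|^2+m|r_1|^2 .
\]
The imaginary part of (\ref{cubic}) reads
\begin{equation}\label{ward}
 (1-\rho)\,{\rm Im}(z-g)={\rm Im}\,z+m\gamma|r_1|^2 .
\end{equation}
Hence $|g|^2\le\rho<1$ and $\|R\|\le C$. Moreover $\rho\le1-cm$: this follows from (\ref{ward}) if $|z|\le3$, and from $|z-g|\ge2$ otherwise.

A prime will now mark a second Green function, taken at another energy, and its companions $R',g',\rho'$. Either Green function may be replaced by its complex conjugate, together with its companions. For $B=R\circ R'$, the Cauchy--Schwarz inequality and (V2) bound the absolute row sums of $JB$ by $\frac12(\rho+\rho')+O_\prec(1/b)$. Therefore
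\begin{equation}\label{stab}
 \|(1-JB)^{-1}\|_{\ell^\infty\to\ell^\infty}\le C/m .
\end{equation}

{\em The average.} Write $\G_{xy}=x^T\G y$ for deterministic unit vectors $x,y$. Let $\Sigma$ be diagonal with entries $\Sigma_n=\tr(D_n\G)-g$. Applying (\ref{ibp}) to $\G-R=R(H-g)\G$ gives
\begin{equation}\label{sd}
 \av{(\G-R)_{xy}\,\varphi}=\av{\varepsilon_{xy}\,\varphi}
 +\sum_{nk}J_{nk}(Rx)_n\av{(\G y)_k\,\partial_{nk}\varphi},
\end{equation}
where $\varepsilon=R(\Sigma+J\circ\G)\G$. By (\ref{poin}) and (V1), $\G_{xy}^\circ\prec b^{-1/2}m^{-2}$ and $\Sigma^\circ\prec b^{-1}m^{-2}$. With (\ref{fourier}), it follows that
\begin{equation}\label{eps}
 \varepsilon=R\av\Sigma\G+O_\prec(b^{-1}m^{-3}).
\end{equation}

Suppose that $d=\|\av\Sigma\|\le b^{-1/4}$. Taking $\varphi=1$ in (\ref{sd}) gives
\[
 \av\G=R+R\av\Sigma R+O(d^2)+O_\prec(b^{-1}m^{-3}).
\]
Take the trace against $D_n$ and use (V2). We find that $1-J(R\circ R)$ maps the vector $(\av{\Sigma_n})_n$ to a vector with entries $O(d^2)+O_\prec(b^{-1}m^{-3})$. By (\ref{stab}), $d\prec b^{-1}m^{-4}\le b^{-3/4}$.

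The assumption $d\le b^{-1/4}$ holds at ${\rm Im}\,z=N$. By continuity it persists down to ${\rm Im}\,z=N^{-10}$, where we work from now on. We conclude that
\begin{equation}\label{mean}
 \av\G-R\prec b^{-1}m^{-4},\qquad \varepsilon_{xy}^\circ\prec b^{-1}m^{-3}.
\end{equation}
The second bound follows from (\ref{eps}), because $x^TR\av\Sigma\G y$ fluctuates by $O_\prec(d\,b^{-1/2}m^{-2})$.

{\em The correlations.} Let $X_0,\dots,X_l$ be centred matrix elements of Green functions, with $X_0=\G_{xy}^\circ$. Equation (\ref{sd}) gives
\begin{equation}\label{wick}
 \av{X_0X_1\cdots X_l}=\av{\varepsilon_{xy}^\circ X_1\cdots X_l}
 +\sum_{j=1}^l\Bigl\langle\Gamma_j\prod_{i\ne0,j}X_i\Bigr\rangle .
\end{equation}
For $X_j=(\G'_{x'y'})^\circ$, the factor $\Gamma_j$ equals
\[
 \Gamma=\sum_n(Rx)_n\bigl[(\G'x')_n\,t_n(y,y')+(\G'y')_n\,t_n(y,x')\bigr],\qquad
 t_n(y,y')=y^T\G D_n\G'y' .
\]
We have $t_n\prec b^{-1}m^{-2}$ and, by (\ref{poin}), $t_n^\circ\prec b^{-3/2}m^{-3}$. Replace $t$ by $\tau=\av t$, and then $\G'$ by $R'$. This gives
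\begin{equation}\label{gamma}
 \Gamma=\bigl((Rx)(R'x')\bigr)\cdot\tau(y,y')+\bigl((Rx)(R'y')\bigr)\cdot\tau(y,x')
 +O_\prec(b^{-3/2}m^{-4}).
\end{equation}
By (\ref{mean}) and (\ref{wick}) with $l=1$, the covariance $\av{X_0X_1}$ is given by the same expression with error $O_\prec(b^{-3/2}m^{-5})$.

We next derive an equation for $\tau$, an open-system version of the $T$-equation of \cite{EKYY}. By definition, $\tau_n(y,y')=\sum_kJ_{nk}\av{(\G y)_k(\G'y')_k}$. Split each average into a product of means and a covariance, and use (\ref{mean}) and the covariance formula with $x=x'=e_k$. Entrywise,
\[
 \tau(y,y')=J\bigl((Ry)(R'y')\bigr)+JB\,\tau(y,y')+\omega+O_\prec(b^{-3/2}m^{-5}).
\]
Here $\omega_n=\sum_{k,i}J_{nk}R_{ik}(R'y')_i(w_i)_k$, where $w_i=\av{\G'D_i\G y}$ has norm $\prec b^{-1}m^{-2}$. By the Cauchy--Schwarz inequality,
\[
 |\omega_n|^2\le\sum_{k,i}J_{nk}|R_{ik}|^2\ \sum_i|(R'y')_i|^2\,\frac{|w_i|^2}b\prec b^{-3}m^{-4}.
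\]
We can thus solve for $\tau$ by (\ref{stab}). Now take $x,y,x',y'$ real and in the range of $P$, so that $Rx=r_1x$ and so on. Then (\ref{gamma}) becomes
\begin{equation}\label{ladder}
 \Gamma=(r_1r_1')^2\bigl[(xx')\cdot K(yy')+(xy')\cdot K(yx')\bigr]+O_\prec(b^{-3/2}m^{-6}),
\end{equation}
with $K=(1-JB)^{-1}J$. Since $m\ge b^{-1/16}$, the error is $\prec b^{-1/32}\theta/M$.

{\em The kernel $K$.} Put $\beta=gg'$ and $\rho_*=(1-m)r_0r_0'+mr_1r_1'$. Both have modulus at most $1-cm$. Let $B_0=\beta+(\rho_*-\beta)\Pi$. Expanding $B$ in terms of $1$, $P_d$ and $P\circ P$, we see from (V2) that the entries of $J(B-B_0)J$ are $\prec b^{-2}$. The kernel belonging to $B_0$ is
\begin{equation}\label{K0}
 K_0=(1-JB_0)^{-1}J=\frac\Pi{1-\rho_*}+\sum_{j\ge1}\beta^{j-1}(J^j-\Pi).
\end{equation}
We have
\[
 K-K_0=(1-JB)^{-1}\,J(B-B_0)J\,(1-B_0J)^{-1}.
\]
The last factor equals $(1-\beta J)^{-1}+[(1-\rho_*)^{-1}-(1-\beta)^{-1}]\Pi$, so its absolute column sums are $O(1/m)$. With (\ref{stab}), the entries of $K-K_0$ are $\prec b^{-2}m^{-2}$. Hence $K$ may be replaced by $K_0$ in (\ref{ladder}).

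For $2\le j\le N$, distribute $J^{\lfloor j/2\rfloor}-\Pi$ to each side and use (V3):
\[
 |(xx')\cdot(J^j-\Pi)(yy')|\le C\Bigl(\frac mN+\frac{m^2}{b\sqrt j}\Bigr).
\]
For $j=1$, the entrywise bounds $J\le2J^2$ and $|xx'|\le(x^2+x'^2)/2$ lead in the same way to $C(1/N+m^2/b)$. The terms with $j>N$ are exponentially small in $M$. The sum in (\ref{K0}) therefore contributes
\[
 O\Bigl(\frac1N+\frac{m^{3/2}}b\Bigr)=O\Bigl(\frac{m+\theta}M\Bigr).
\]
We have proved
\begin{equation}\label{final}
 \Gamma=\frac{(r_1r_1')^2}{N(1-\rho_*)}\bigl[(x\cdot x')(y\cdot y')+(x\cdot y')(y\cdot x')\bigr]
 +O\Bigl(\frac{m+\theta}M\Bigr)
\end{equation}
in every fixed $L^p$ norm.

{\em End of the proof.} With $x=Uu$ and $y=Uv$, we have $S_{uv}=u\cdot v-2i\gamma\G_{xy}$. The passage from $E+iN^{-10}$ to $E$ costs $O_\prec(N^{-9})$. Indeed, $S$ is bounded, the proof of (V1) controls $\G(E)$ outside a negligible event, and $|dg/dz|\le C/m$ by (\ref{cubic}).

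Take $\G'=\bar\G$, $x'=x$ and $y'=y$, so that $\rho_*=\rho$. On the real axis, (\ref{ward}) gives
\[
 \frac{4\gamma^2|r_1|^4}{N(1-\rho)}=\frac{4\gamma|r_1|^2\,{\rm Im}(E-g)}M=\frac TM .
\]
Together with (\ref{final}) and the covariance formula, this proves (i).

Suppose that $\theta\to0$, so that also $m\to0$. Since $M^{-1/2}\ge m^{3/4}b^{-1/2}$, both quantities in (\ref{mean}) are $\prec b^{-1/5}M^{-1/2}$. By (\ref{final}), $\|\Gamma\|_p=O(1/M)$. Apply (\ref{wick}) to $\av{|X_0|^{2p}}$ and use H\"older's inequality. This gives $\|X_0\|_{2p}=O(M^{-1/2})$.

Up to $o(1)$, the moments of the variables $\sqrt MX_j$ therefore obey Wick's recursion, with the pair contraction given by the first term of (\ref{final}). That term does not involve $J$. The whole argument also applies to the GOE, where $J=\Pi$, the sum in (\ref{K0}) vanishes, and the law of $S$ does not depend on the choice of $V$. The two sets of moments thus agree up to $o(1)$, which proves (ii). \hfill$\square$

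\medskip
To summarize, for $b\ge N^{4/9}$ no choice of amplitudes extends Savin's reduction to the second moments of $S$, in all channel bases, once $M\gg N^{3/5}b^{2/5}$. For $b\ge N^{7/8}$ the reduction extends to all moments in a window just below this scale. The exponents $4/9$ and $7/8$ come from our error estimates, and we do not claim that they are optimal. In particular, we have not proved that $M_*$ is attained for narrower bands. Theorem 1 also does not locate the energy at which the enhancement occurs.

\begin{thebibliography}{99}

\bibitem{MW} C. Mahaux and H.A. Weidenm\"uller, {\em Shell-model Approach to Nuclear Reactions} (North-Holland, Amsterdam, 1969).

\bibitem{VWZ} J.J.M. Verbaarschot, H.A. Weidenm\"uller, and M.R. Zirnbauer, Phys. Rep. 129 (1985) 367.

\bibitem{FS} Y.V. Fyodorov and D.V. Savin, arXiv:2606.10957.

\bibitem{HF} W. Hauser and H. Feshbach, Phys. Rev. 87 (1952) 366.

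\bibitem{E} T. Ericson, Phys. Rev. Lett. 5 (1960) 430.

\bibitem{AWM} D. Agassi, H.A. Weidenm\"uller, and G. Mantzouranis, Phys. Rep. 22 (1975) 145.

\bibitem{W} H.A. Weidenm\"uller, Ann. Phys. 158 (1984) 120.

\bibitem{KG} S. K\"ohnes and T. Guhr, arXiv:2610.25103.

\bibitem{Savin} D.V. Savin, {\em Random band matrix approach to chaotic scattering: the average $S$-matrix and its pole distribution}, arXiv:chao-dyn/9511010.

\bibitem{LSSS} N. Lehmann, D. Saher, V.V. Sokolov, and H.-J. Sommers, Nucl. Phys. A582 (1995) 223.

\bibitem{NVWY} H. Nishioka, J.J.M. Verbaarschot, H.A. Weidenm\"uller, and S. Yoshida, Ann. Phys. 172 (1986) 67.

\bibitem{IWZ} S. Iida, H.A. Weidenm\"uller, and J.A. Zuk, Ann. Phys. 200 (1990) 219.

\bibitem{KS} Y.A. Kharkov and V.V. Sokolov, arXiv:1211.1773.

\bibitem{SS} M. Shcherbina and T. Shcherbina, arXiv:2112.04455.

\bibitem{EKYY} L. Erd\H os, A. Knowles, H.-T. Yau, and J. Yin, Commun. Math. Phys. 323 (2013) 367.

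\bibitem{YY} H.-T. Yau and J. Yin, arXiv:2501.01718.

\bibitem{ER} L. Erd\H os and V. Riabov, arXiv:2506.06441.

\bibitem{PS} L. Pastur and M. Shcherbina, {\em Eigenvalue Distribution of Large Random Matrices} (AMS, Providence, 2011).

\bibitem{P} G. Pisier, in {\em Probability and Analysis}, Lecture Notes in Math. 1206 (Springer, Berlin, 1986), p.~167.

\bibitem{J} S. Janson, {\em Gaussian Hilbert Spaces} (Cambridge Univ. Press, Cambridge, 1997).

\bibitem{V} R. Vershynin, {\em High-Dimensional Probability} (Cambridge Univ. Press, Cambridge, 2018).

\bibitem{Me} E.S. Meckes, {\em The Random Matrix Theory of the Classical Compact Groups} (Cambridge Univ. Press, Cambridge, 2019).

\bibitem{FLM} T. Figiel, J. Lindenstrauss, and V.D. Milman, Acta Math. 139 (1977) 53.

\end{thebibliography}
\end{document}
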